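# A Short Proof of the Sharp Convergence Rate for a $K$-Functional on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng and Xiang estimated a $K$-functional of learning theory by constructing a kernel network on the sphere with small $L^p$ error and controlled Hilbert space norm. We give an elementary construction that needs no quadrature formula: mass is moved to the nearest center, and one Neumann series corrects the result. This proves their error bound under weaker hypotheses. Their accompanying norm bound is false for part of the stated range of parameters. We prove it wherever it is true, and find the sharp exponent elsewhere.

## 1. Introduction

Regularized learning algorithms balance the fit to a sample against the norm in a reproducing kernel Hilbert space $\mathscr H_K$. Their analysis requires approximants of the target function whose norms are not too large (see [1]).

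Let $K$ be a Mercer kernel on the unit sphere $S^q\subset\mathbb R^{q+1}$, $q\ge1$. For a finite set $\Lambda\subset S^q$, let $\mathscr H_K^\Lambda$ be the span of $\{K(\cdot,\omega):\omega\in\Lambda\}$. The quantities to be estimated are

$$\mathcal K(f,\lambda)=\inf_{g\in\mathscr H_K^\Lambda}\big(\|f-g\|_p+\lambda\|g\|_K^2\big),\qquad \overline{\mathcal K}(f,\lambda)=\inf_{c_0\in\mathbb R}\mathcal K(f-c_0,\lambda).\tag{1.1}$$

Suppose that the eigenvalues of $K$ decay regularly like $l^{-\beta}$, that $f$ has $\gamma$ derivatives in $L^p$, and that $\Lambda$ has covering radius of order $2^{-m}$. The main theorem of Sheng and Xiang [2, Theorem 2.1] asserts that, if

$$\gamma'\ge\gamma+2q-1,\qquad \beta-\gamma'>q\tag{1.2}$$

for some $\gamma'$, then there are $c_0\in\mathbb R$ and $g\in\mathscr H_K^\Lambda$ with

$$\|f-c_0-g\|_p=O(2^{-m\gamma}),\tag{1.3}$$

$$\|g\|_K^2=O(2^{2m(2q-1)}).\tag{1.4}$$

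**In this generality the assertion is false.** On the circle take $p=2$, $\gamma=1$, $\gamma'=2$, eigenvalues $(l+1)^{-12}$, equally spaced centers, and $f=\sum_{l\ge1}l^{-2}\cos l\theta$. Let $l$ be the integer part of a small fixed multiple of $2^{m/2}$. Then (1.3) forces the $l$th cosine coefficient of $g$ to be at least $l^{-2}/2$. Hence $\|g\|_K^2\ge cl^{8}\ge c'2^{4m}$, whereas (1.4) claims $O(2^{2m})$. The proof in [2] fails just before its (4.14), where the inverse of the kernel operator, which has order $\beta$, is bounded by a derivative of order $\gamma<\beta$.

We therefore prove the theorem in corrected form. The bound (1.3) always holds. It can be achieved together with (1.4), for every such $f$, exactly when

$$\frac\beta2-\gamma+q\Big(\frac1p-\frac12\Big)_+\le 2q-1 .$$

The second theorem of [2] is true as stated, and we obtain it with a wider range of parameters.

Error rates like (1.3) go back to Mhaskar [3]; see also [4, 5]. These are the closest earlier works, and we keep their plan of approximating $f$ by a polynomial and discretizing its integral representation against $K$. Their discretization rests on localized kernel estimates, Marcinkiewicz–Zygmund inequalities, and quadrature at scattered points [6]. The argument in [2] uses results of [3], and adds Nikolskii's inequality and an estimate for kernel matrices. Another method, due to DeVore and Ron [7] and recently extended in [8], requires local polynomial reproduction and is developed for particular families of kernels.

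Our proof assumes none of these results. We discretize by sending each point to its nearest center and inverting an operator close to the identity. This is the adjoint of the iteration used by Feichtinger and Gröchenig in irregular sampling (see [9]); comparison on small cells also underlies [6]. One kernel bound then controls both the error and the norm. We derive that bound in a few lines from the Poisson kernel and Kogbetliantz's positivity theorem [10]. A proof of positivity is included; it is a known generating function argument (see [11–13]). For $p=2$, our lower bound is in the spirit of Smale and Zhou [14].

Section 2 states the results, Section 3 proves three lemmas, and Section 4 deduces the theorems. Positive constants $C,c$ may depend on the kernel and the fixed parameters, but not on $m$, $\Lambda$, or the degrees $l,n,M$. The notation $A\sim B$ means $cB\le A\le CB$.

## 2. Notations and Results

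### 2.1. Notations

Integrals over $S^q$ refer to surface measure, whose total mass is $\omega_q$, and $d(x,y)$ is the geodesic distance. The covering radius of $\Lambda$ is $h_\Lambda=\max_x\min_{\omega\in\Lambda}d(x,\omega)$.

Let $Y_l$ be the orthogonal projection onto the spherical harmonics of degree $l$, and let $\Pi_n^q$ be the space of spherical polynomials of degree at most $n$. The kernel $Z_l(x,y)$ of $Y_l$ is a polynomial of degree $l$ in $\cos\theta$, where $\theta=d(x,y)$. We use the standard facts (see [15, Chapter IV]) that $|Z_l(x,y)|\le Z_l(x,x)\sim(l+1)^{q-1}$ and

$$\sum_{l\ge0}r^lZ_l(x,y)=\frac{1-r^2}{\omega_q(1-2r\cos\theta+r^2)^{(q+1)/2}},\qquad 0\le r<1.\tag{2.1}$$

For a sequence $b$, put $T_b=\sum_l b_lY_l$. An integral operator and its kernel are denoted by the same letter. For $\gamma>0$, we write $\partial_\gamma f\in L^p$ if $f\in L^p$ and some function $\partial_\gamma f$ in $L^p$ has projections $l^\gamma Y_lf$. In that case set $\|f\|_{p,\gamma}=\|f\|_p+\|\partial_\gamma f\|_p$.

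Let $\Delta b_l=b_{l+1}-b_l$. As in [2, 3], the class $\mathcal B_S$ consists of the sequences with $\sup_l(l+1)^k|\Delta^kb_l|<\infty$ for $0\le k\le S$. Its subclass $\mathcal B_S^*$ is defined by the further conditions $\sum_l(l+1)^{k-1}|\Delta^kb_l|<\infty$ for $1\le k\le S$.

### 2.2. Main Results

Throughout, $1\le p\le\infty$, $\beta>q$, $S>q$ is an integer, and

$$K=\sum_{l\ge0}a_lZ_l,\qquad a_l>0,\qquad \{(l+1)^\beta a_l\}\in\mathcal B_S,\qquad\{(l+1)^{-\beta}a_l^{-1}\}\in\mathcal B_S^*.\tag{2.2}$$

These are the kernels of [2], where $a_l$ is written $a_l(\phi)$. Since $a_l\sim(l+1)^{-\beta}$, the condition $\beta>q$ is equivalent to the absolute convergence assumed there. By Mercer's theorem (see [1]), $\mathscr H_K$ consists of the continuous functions for which

$$\|g\|_K^2=\sum_{l\ge0}a_l^{-1}\|Y_lg\|_2^2\tag{2.3}$$

is finite. Put

$$\kappa=q\Big(\frac1p-\frac12\Big)_+,\qquad \sigma=\frac\beta2-\gamma+\kappa .$$

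**Theorem 2.1.** *Let $0<\gamma\le\beta$ and $A>0$. Suppose that $m\ge1$ is an integer, $h_\Lambda\le A2^{-m}$, and $\partial_\gamma f\in L^p$. Then there is $g\in\mathscr H_K^\Lambda$ with*

$$\|f-g\|_p\le C2^{-m\gamma}\|f\|_{p,\gamma},\qquad \|g\|_K\le C\Big(\sum_{j=0}^m2^{j\sigma}\Big)\|f\|_{p,\gamma},\tag{2.4}$$

*where $C$ is independent of $f$, $m$, and $\Lambda$.*

The sets in [2] satisfy $h_\Lambda\le\delta/(6\cdot2^m)$, with $\delta$ bounded in terms of $q$, so they are covered. They are also required there to have bounded overlap and to admit polynomial interpolation. We need neither condition, and no offset $c_0$.

**Corollary 2.2.** *Let $h_\Lambda\le A2^{-m}$, $\gamma>0$, and $\partial_\gamma f\in L^p$.*

(i) *Under* (1.2), *some $g\in\mathscr H_K^\Lambda$ satisfies* (1.3) *with $c_0=0$. It can be chosen to satisfy* (1.4) *as well if $\sigma\le2q-1$, or if $\partial_\beta f\in L^p$.*

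(ii) *Under* (1.2), *if $\sigma\le\gamma'-\gamma/2$, then $\overline{\mathcal K}(f,2^{-2m\gamma'})\le\mathcal K(f,2^{-2m\gamma'})=O(2^{-m\gamma})$.*

(iii) *If $\partial_\beta f\in L^p$, then $\mathcal K(f,2^{-\alpha m})=O(2^{-m\beta})$ for every $\alpha\ge\beta$.*

The three parts correspond to Theorem 2.1, Corollary 2.2, and Theorem 2.3 of [2]. The last of these assumes $\alpha\ge\beta+\kappa$. The restrictions on $\sigma$ do not appear in [2], but the next theorem shows that they are necessary.

**Theorem 2.3.** *Let $\gamma>0$ and $\sigma>0$. There is $f$ with $\partial_\gamma f\in L^p$ such that, for any $0<s<\sigma$ and $B>0$, the inequalities*

$$\|f-c_0-g\|_p\le B2^{-m\gamma},\qquad\|g\|_K\le B2^{ms}\tag{2.5}$$

*have no solution $c_0\in\mathbb R$, $g\in\mathscr H_K$ once $m$ is large enough.*

Taking $s=2q-1$ and $s=\gamma'-\gamma/2$ shows that the ranges of $\sigma$ in (i) and (ii) are exact. Since $g$ ranges over all of $\mathscr H_K$, no choice of centers can enlarge them.

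## 3. Some Lemmas

All kernels will be compared with

$$\Phi_M(x,y)=M^q\big(1+Md(x,y)\big)^{-q-1},\qquad M\ge1.$$

Polar coordinates give $\|\Phi_M(x,\cdot)\|_1\le C\int_0^\infty(1+t)^{-q-1}t^{q-1}dt\le C$. Since $\Phi_M\le M^q$, it follows that

$$\|\Phi_M(x,\cdot)\|_r\le CM^{q(1-1/r)},\qquad \|\Phi_Mv\|_r\le CM^{q(1/p-1/r)_+}\|v\|_p\tag{3.1}$$

for all $1\le p,r\le\infty$. The second estimate follows from the first by Young's inequality for integral operators when $r\ge p$, and then by Hölder's inequality when $r<p$.

**Lemma 3.1.** *Let $M\ge1$ be an integer, and suppose that $\mu_l=0$ for $l\ge M$. Then*

$$|T_\mu(x,y)|\le C M^{q+1}\max_l|\Delta^{q+1}\mu_l|\;\Phi_M(x,y),\tag{3.2}$$

$$\|T_\mu\|_{L^p\to L^p}\le\sum_l(l+1)^q|\Delta^{q+1}\mu_l|.\tag{3.3}$$

*Proof.* Summing by parts $q+1$ times gives

$$T_\mu=(-1)^{q+1}\sum_{l<M}(\Delta^{q+1}\mu_l)F_l,\qquad F_l=\sum_{k\le l}\binom{l-k+q}{q}Z_k .$$

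Put $R=(1-r)^{-2}(1-2r\cos\theta+r^2)^{-1}$. By (2.1),

$$\omega_q\sum_lF_lr^l=(1-r^2)R\cdot R^{(q-1)/2}.$$

Fejér's identity and the logarithmic series give

$$(1-r^2)R=\sum_{l\ge0}\frac{\sin^2((l+1)\theta/2)}{\sin^2(\theta/2)}r^l,\qquad R^{(q-1)/2}=\exp\Big((q-1)\sum_{k\ge1}\frac{1+\cos k\theta}{k}r^k\Big).$$

Both power series have nonnegative coefficients, so $F_l\ge0$. As $\int F_l(x,y)\,dy=\binom{l+q}{q}\le(l+1)^q$, we obtain (3.3).

Now take $r=M/(M+1)$. Then $r^l\ge1/e$ for $l<M$, and $1-2r\cos\theta+r^2\sim(M^{-1}+\theta)^2$. Therefore

$$\sum_{l<M}F_l\le e\sum_lF_lr^l\le CM^{q+1}\Phi_M,$$

which gives (3.2). □

We say that a sequence $b$ has *order $s$* if $|\Delta^kb_l|\le C(l+1)^{s-k}$ for $0\le k\le q+1$. The sequences $(l+1)^s$ and $l^s$, the latter taken to be $0$ at $l=0$, have order $s$. Orders add under multiplication, by the Leibniz rule

$$\Delta^k(bb')_l=\sum_{i=0}^k\binom ki\Delta^ib_l\,\Delta^{k-i}b'_{l+i}.$$

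Thus (2.2) implies that $a$ has order $-\beta$ and $1/a$ has order $\beta$.

Fix a smooth function $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put $\psi(t)=\eta(t)-\eta(2t)$. Then $\psi$ vanishes outside $(1/4,1)$ and $\psi(1/2)=1$. From now on, $n$ and $M$ range over $1,2,4,\dots$. Define

$$V_n=\sum_l\eta(l/n)Y_l,\qquad W_1=Y_0,\qquad W_M=\sum_l\psi(l/M)Y_l\quad(M\ge2),$$

so that $V_n=\sum_{M\le n}W_M$.

**Lemma 3.2.** *We have $|V_n(x,y)|\le C\Phi_n(x,y)$. If $b$ has order $s$ and $M\ge2$, then*

$$|(W_MT_b)(x,y)|\le CM^s\Phi_M(x,y).$$

*Proof.* The first claim follows from (3.2), since $|\Delta^{q+1}\eta(l/n)|\le Cn^{-q-1}$. For the second, let $\mu_l=\psi(l/M)b_l$. The difference $\Delta^{q+1}\mu_l$ vanishes unless $M/4-q-1<l<M$. In that range $l+1\sim M$, so the Leibniz rule gives $|\Delta^{q+1}\mu_l|\le CM^{s-q-1}$. Apply (3.2) again. □

The last lemma turns a polynomial into a network.

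**Lemma 3.3.** *There is $\varepsilon\in(0,1]$, depending only on $q$, with the following property. If $nh_\Lambda\le\varepsilon$ and $P\in\Pi_n^q$, then some $g\in\mathscr H_K^\Lambda$ satisfies*

$$\|P-g\|_p\le Cn^{-\beta}\|T_{1/a}P\|_p,\qquad\|g\|_K\le C\|P\|_K .$$

*Proof.* Let $\bar y$ be the point of $\Lambda$ nearest to $y$, with ties broken by a fixed ordering. For a continuous kernel $G$, write

$$\widetilde G(x,y)=G(x,\bar y)-G(x,y).$$

Since $d(y,\bar y)\le1/n$, putting a bar on either argument of $\Phi_n$ changes its value by a factor of at most $2^{q+1}$.

As a function of $\theta$, the kernel $V_n$ is an even trigonometric polynomial of degree at most $n$, bounded by $Cn^q$. By Bernstein's inequality, its derivative is bounded by $Cn^{q+1}$. Together with Lemma 3.2, this gives

$$|\widetilde V_n(x,y)|\le Cn^q\min\{\varepsilon,(1+nd(x,y))^{-q-1}\}.$$

By Young's inequality, the norm of $\widetilde V_n$ on every $L^r$, $1\le r\le\infty$, is at most

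$$C\int_0^\infty\min\{\varepsilon,(1+t)^{-q-1}\}\,t^{q-1}dt .$$

By dominated convergence, we can fix $\varepsilon$ so that this is at most $1/2$. Put $Q=T_{1/a}P$ and $u=\sum_{k\ge0}(-\widetilde V_n)^kQ$. Then

$$u+\widetilde V_nu=Q,\qquad \|u\|_r\le2\|Q\|_r\quad(1\le r\le\infty).$$

Define

$$g(x)=\int K(x,\bar y)u(y)\,dy=\sum_{\omega\in\Lambda}\Big(\int_{\{\bar y=\omega\}}u(y)\,dy\Big)K(x,\omega).$$

To estimate the error, let $L=K-KV_n=\sum_{M>n}W_MT_a$. Lemma 3.2 and $\beta>q$ give

$$|L(x,y)|\le C\sum_{M>n}M^{q-\beta}(1+nd(x,y))^{-q-1}\le Cn^{-\beta}\Phi_n(x,y).\tag{3.4}$$

Since $\widetilde K=K\widetilde V_n+\widetilde L$ and $KQ=P$, we have

$$g=Ku+\widetilde Ku=K(u+\widetilde V_nu)+\widetilde Lu=P+\widetilde Lu.\tag{3.5}$$

The kernel $\widetilde L$ also satisfies the bound (3.4). Hence $\|g-P\|_p\le Cn^{-\beta}\|Q\|_p$ by (3.1).

To estimate the norm, define a finite signed measure $\nu$ by $\int v\,d\nu=\int(v(\bar y)-v(y))u(y)\,dy$. Then (3.5) says that $g-P=\int L(\cdot,y)\,d\nu(y)$. Also $\iint Z_l\,d\nu\,d\nu=\|\int Z_l(\cdot,y)\,d\nu(y)\|_2^2\ge0$. By (2.3) and $0\le\eta\le1$,

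$$\|g-P\|_K^2=\sum_la_l\big(1-\eta(l/n)\big)^2\iint Z_l\,d\nu\,d\nu\le\iint L\,d\nu\,d\nu .$$

The last integral expands into four terms, according to which arguments of $L$ carry a bar. Applying (3.4) to each, we get

$$\|g-P\|_K^2\le Cn^{-\beta}\iint\Phi_n(x,y)|u(x)u(y)|\,dx\,dy\le Cn^{-\beta}\|Q\|_2^2\le C\|P\|_K^2 .$$

The final step uses $a_l^{-1}\le Cn^\beta$ for $l\le n$. □

## 4. Proof of the Main Results

*Proof of Theorem 2.1.* Assume $\|f\|_{p,\gamma}=1$, and fix an integer $m_0\ge0$ with $A2^{-m_0}\le\varepsilon$. If $m<m_0$, take $g=0$. Otherwise put $n=2^{m-m_0}$, so that $nh_\Lambda\le\varepsilon$.

Let $f_M=W_Mf$. Apply Lemma 3.2 and (3.1) to the function $\partial_\gamma f$, with the sequences $l^{-\gamma}$ and $l^{-\gamma}/a_l$. For $M\ge2$ this gives

$$\|f_M\|_p\le CM^{-\gamma},\qquad\|T_{1/a}f_M\|_p\le CM^{\beta-\gamma},\qquad\|f_M\|_K\le CM^{\beta/2}\|f_M\|_2\le CM^\sigma .$$

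The same bounds are trivial for the constant $f_1$. The series $\sum_Mf_M$ converges in $L^p$ and has the same projections as $f$, so its sum is $f$. For $P=V_nf=\sum_{M\le n}f_M$ and $\gamma<\beta$, summation yields

$$\|f-P\|_p\le Cn^{-\gamma},\qquad\|T_{1/a}P\|_p\le Cn^{\beta-\gamma},\qquad\|P\|_K\le C\sum_{M\le n}M^\sigma.\tag{4.1}$$

Lemma 3.3 now gives (2.4). This covers all parameters allowed by (1.2).

When $\gamma=\beta$, only the middle estimate in (4.1) needs another argument. We have $T_{1/a}P=a_0^{-1}f_1+T_\mu\partial_\beta f$, where

$$\mu_l=\eta(l/n)\cdot b_l\cdot\frac{1}{(l+1)^\beta a_l},\qquad b_0=0,\quad b_l=(1+1/l)^\beta\quad(l\ge1).$$

All three factors belong to $\mathcal B_{q+1}^*$, with bounds independent of $n$. The $k$th differences of the first are $O(n^{-k})$ and vanish for $l\ge n$. Those of the second are $O((l+1)^{-k-1})$ for $k\ge1$. The third is covered by (2.2).

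In each term of the Leibniz expansion of $\Delta^{q+1}\mu_l$, some factor is differenced $k\ge1$ times, and the other two contribute $O((l+1)^{k-q-1})$. Hence $\sum_l(l+1)^q|\Delta^{q+1}\mu_l|\le C$, and (3.3) gives $\|T_{1/a}P\|_p\le C$. □

*Proof of Corollary 2.2.* If $s>0$ and $\sigma\le s$, the sum in (2.4) is $O(2^{ms})$. Taking $s=2q-1$ gives (i), apart from its last alternative. Taking $s=\gamma'-\gamma/2$ gives (ii).

If $\partial_\beta f\in L^p$, apply Theorem 2.1 with $\beta$ in place of $\gamma$. The exponent $\sigma$ becomes $\kappa-\beta/2\le(q-\beta)/2<0$. Thus $\|f-g\|_p=O(2^{-m\beta})$ and $\|g\|_K=O(1)$, which proves (iii) and the rest of (i). □

*Proof of Theorem 2.3.* Let $p'$ be the conjugate exponent of $p$, and fix $x_0\in S^q$. For each $M\ge4$ we first construct a polynomial $u_M$, containing only degrees in $(M/4,M)$, such that

$$\|u_M\|_2\sim1,\qquad \|u_M\|_{p'}\le CM^\kappa,\qquad\|u_M\|_{p,\gamma}\le CM^{\gamma-\kappa}.\tag{4.2}$$

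If $p<2$, take $u_M=M^{-q/2}W_M(\cdot,x_0)$. The upper bounds follow from (3.1) and Lemma 3.2, applied with the sequences $1$ and $l^\gamma$. Moreover, $\|u_M\|_2^2=M^{-q}\sum_l\psi(l/M)^2Z_l(x_0,x_0)\sim1$.

If $p\ge2$, then $\kappa=0$. Take $u_M=W_M\tau$, where $\tau(x)=\cos(M\theta/2)$ and $\theta=d(x,x_0)$. Since $|\tau|\le1$, the upper bounds follow in the same way. For the lower bound, expand $\tau$ in the polynomials $Z_l(\cdot,x_0)$, $l\le M/2$. This shows that $Y_{M/2}u_M=Y_{M/2}\tau$ equals a function $w(\theta)$ that differs from $\cos(M\theta/2)$ by a cosine polynomial of lower degree. The highest frequency of $w(\theta)\sin^q\theta$ therefore has amplitude $2^{-q}$. By Parseval's identity,

$$\|u_M\|_2^2\ge\omega_{q-1}\int_0^\pi w^2\sin^{q-1}\theta\,d\theta\ge\omega_{q-1}\int_0^\pi(w\sin^q\theta)^2d\theta\ge\frac{\pi\omega_{q-1}}{2\cdot4^{q}} .$$

This proves (4.2).

Now put

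$$f=\sum_{j\ge1}j^{-2}4^{j(\kappa-\gamma)}u_{4^j}.$$

By (4.2), the series converges in the norm $\|\cdot\|_{p,\gamma}$, so $\partial_\gamma f\in L^p$. Its terms are orthogonal to each other and to constants. Suppose that (2.5) holds. For $M=4^j$, Hölder's inequality, (2.3), and (4.2) give

$$cj^{-2}M^{\kappa-\gamma}\le\int fu_M=\int(f-c_0-g)u_M+\int gu_M\le CB\big(2^{-m\gamma}M^\kappa+2^{ms}M^{-\beta/2}\big).$$

Choose $t$ with $1<t<\sigma/s$, and take $j=\lfloor m/(2t)\rfloor$, so that $2^m\sim M^t$. Dividing by $M^{\kappa-\gamma}$, we obtain

$$cj^{-2}\le CB\big(4^{-j\gamma(t-1)}+4^{-j(\sigma-ts)}\big).$$

The right side decays geometrically in $j$, so this is impossible for large $m$. □
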